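# ON THE UNIQUE SOLVABILITY OF ABSOLUTE VALUE EQUATIONS: A PROOF BY COUNTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achache proved that the absolute value equation (AVE) $Ax-B|x|=b$ has exactly one solution for every $b$ when $A$ is nonsingular and $\|A^{-1}\|\,\|B\|<1$. We prove this by the pigeonhole principle, without complementarity theory, fixed point theorems or limits. The same proof gives the known necessary and sufficient condition for unique solvability. We also give a short proof of Achache's convergence result for the generalized Newton method, and show that the method terminates from every starting point when $\|A^{-1}B\|<\sqrt2-1$ in the spectral norm.

**MSC 2020.** 90C33, 65H10.

**Keywords.** Absolute value equations, Unique solvability, Pigeonhole principle, Generalized Newton method.

## 1. INTRODUCTION

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation (AVE) asks for a vector $x\in\mathbb R^n$ with

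$$Ax-B|x|=b, \tag{1}$$

the absolute value being taken componentwise. For $B=I$, Mangasarian and Meyer [10] obtained unique solvability from $\|A^{-1}\|<1$, and Mangasarian [9] obtained global linear convergence of a generalized Newton method from $\|A^{-1}\|<\frac14$. Achache [1] extended both results to general $B$. His main theorem [1, Theorem 8] states that (1) is uniquely solvable for every $b$ if $\|A^{-1}\|\,\|B\|<1$, and his convergence result [1, Proposition 14] assumes $\|A^{-1}\|\,\|B\|<\frac14$. Wu and Shen [14] later characterized unique solvability exactly. See Hladík *et al.* [8] for a survey.

The proof of the main theorem in [1] passes to a linear complementarity problem (LCP) and quotes the existence and uniqueness theorem for $\mathcal P$-matrices [6]. The simplest earlier proof known to us applies Banach's fixed point theorem to $x\mapsto A^{-1}(B|x|+b)$, cf. *e.g.* Chen, Yu and Han [5] and Chen, Li and Li [3]. In that proof, uniqueness is a one-line inequality, while existence needs a separate convergence argument.

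In the first part of this paper we show that the convergence argument can be dropped. The uniqueness inequality also applies when the signs of some columns of $B$ are changed. Uniqueness for these $2^n$ equations forces existence for all of them.

This counting idea has precedents. Stickney and Watson [12] associated an orientation of the cube with a nondegenerate $\mathcal P$-matrix LCP. Szabó and Welzl [13] proved that the outmap of such a unique sink orientation is a bijection, and the passage from injectivity to the existence of a sink belongs to their theory. Our map $\varphi$ below is this outmap written for the AVE. Families of AVEs indexed by signs, and a finite existence proof by pivoting, appear in Rohn [11]. Our contribution is the observation that injectivity of $\varphi$ follows at once from uniqueness for the sign-changed equations. No LCP, orientation, pivoting rule or nondegeneracy assumption is then needed.

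In the second part we treat the generalized Newton method. The constant $\frac14$ can be replaced by $\frac13$, as shown by Griewank *et al.* [7] and, for $B=I$, by Bello Cruz *et al.* [2]. We recover this from one inequality, which also gives finite termination for $\|A^{-1}B\|<\sqrt2-1$. To our knowledge, the latter bound is new.

Section 2 contains the proof of the main theorem, and Section 3 deals with the Newton method. Two examples are worked out in Section 4, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm and for the matrix norm it induces, and $I$ for the identity matrix. Inequalities between vectors are componentwise.

## 2. THE UNIQUE SOLVABILITY OF THE AVE

Since $\|A^{-1}B\|\le\|A^{-1}\|\,\|B\|$, the hypothesis of [1, Theorem 8] implies the following one.

**Assumption 1.** *The matrix $A$ is invertible and $q:=\|A^{-1}B\|<1$.*

**Definition 1.** *Let $\mathcal S$ be the finite set of $n\times n$ diagonal matrices with diagonal entries $\pm1$. For $x\in\mathbb R^n$, let $\Sigma(x)\in\mathcal S$ have $i$-th diagonal entry $1$ if $x_i\ge0$ and $-1$ otherwise. Thus $x=\Sigma(x)|x|$.*

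**Lemma 2.** *Under Assumption 1, if $Ax-Bu=Ay-Bv$ and $|u-v|\le|x-y|$, then $x=y$.*

*Proof.* We have $\|x-y\|=\|A^{-1}B(u-v)\|\le q\|x-y\|$, and $q<1$. $\square$

**Theorem 3.** *If Assumption 1 holds, then (1) has exactly one solution for every $b\in\mathbb R^n$.*

*Proof.* Fix $b$. By Lemma 2 with $u=T|x|$ and $v=T|y|$, each of the equations

$$Ax-BT|x|=b,\qquad T\in\mathcal S, \tag{2}$$

has at most one solution. We must show that the one with $T=I$ has a solution.

For $S\in\mathcal S$, Lemma 2 with $u=Sx$ and $v=Sy$ shows that $A-BS$ is nonsingular. Put

$$x_S=(A-BS)^{-1}b,\qquad \varphi(S)=S\,\Sigma(x_S)\in\mathcal S.$$

Since $Sx_S=\varphi(S)|x_S|$, the vector $x_S$ solves (2) with $T=\varphi(S)$.

If $\varphi(R)=\varphi(S)$, then $x_R$ and $x_S$ solve the same equation (2). Hence $x_R=x_S$, and cancelling $\Sigma(x_R)=\Sigma(x_S)$ gives $R=S$. So $\varphi$ is an injective map of the finite set $\mathcal S$ into itself, and it must take the value $I$. The corresponding $x_S$ solves (1). $\square$

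### 2.1. Comparison with the contraction proof

Both proofs start from the inequality in Lemma 2. The contraction proof then builds an infinite sequence, bounds its increments by a geometric series, invokes the completeness of $\mathbb R^n$, and passes to the limit. Quoting Banach's theorem makes that proof shorter on the page, but the quoted theorem contains its entire existence step. The proof above replaces this step by a cancellation of sign matrices. It uses only that an injective square matrix is invertible and that an injective self-map of a finite set is onto.

Moreover, the norm enters only through Lemma 2. The same proof therefore gives the exact criterion of Wu and Shen [14]. This criterion covers cases where $x\mapsto A^{-1}(B|x|+b)$ is not a contraction in any norm (Problem 8).

**Corollary 4.** *Equation (1) has exactly one solution for every $b$ if and only if $A-BD$ is nonsingular for every diagonal $D$ with entries in $[-1,1]$.*

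*Proof.* Suppose that all these matrices are nonsingular. If $|u-v|\le|x-y|$, then $u-v=D(x-y)$ for one such $D$, so $Ax-Bu=Ay-Bv$ forces $x=y$. This is the conclusion of Lemma 2, and the proof of Theorem 3 applies unchanged.

Conversely, let $(A-BD)z=0$ for such a $D$ and some $z\ne0$. The vectors $x=\frac12(D|z|+z)$ and $y=\frac12(D|z|-z)$ satisfy $x-y=z$ and $|x|-|y|=Dz$. Thus $x\neq y$ and $Ax-B|x|=Ay-B|y|$. $\square$

As no limit is taken, Corollary 4 and its proof hold over every ordered field.

## 3. THE GENERALIZED NEWTON METHOD FOR THE AVE

Let Assumption 1 hold, and let $x^*$ be the solution of (1). Put $D(x)=\operatorname{diag}(\operatorname{sign}(x))$, with $\operatorname{sign}(0)=0$. Starting from any $x^0\in\mathbb R^n$, the method of [1], [9] computes

$$(A-BD(x^k))\,x^{k+1}=b,\qquad k=0,1,\dots \tag{3}$$

These matrices are nonsingular by Lemma 2.

We measure the part of $x^*$ whose signs are missed by $x^k$:

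$$W_k=\{i:\ x_i^kx_i^*\le0\},\qquad m_k=\Big(\sum_{i\in W_k}(x_i^*)^2\Big)^{1/2}.$$

Chen and Xia [4] use a similar quantity, in the maximum norm, for a method that changes one sign at a time. Note that

$$|x_i^*|\le|x_i^k-x_i^*|\ \text{ for } i\in W_k,\qquad\text{and so}\qquad m_k\le\|x^k-x^*\|. \tag{4}$$

**Lemma 5.** *Under Assumption 1, for every $k\ge0$,*

$$\|x^{k+1}-x^*\|\le\frac{2q}{1-q}\,m_k,\qquad m_{k+1}\le\frac{2q}{1-q^2}\,m_k.$$

*Proof.* Put $e=x^{k+1}-x^*$ and $u=D(x^k)x^{k+1}-|x^*|$. Subtracting (1) from (3) gives $e=A^{-1}Bu$. Let $p$ agree with $x^*$ on $W_k\setminus W_{k+1}$ and vanish elsewhere, so that $\|p\|\le m_k$.

If $i\notin W_k$, then $x_i^k$ and $x_i^*$ have the same nonzero sign, and $|u_i|=|e_i|$. If $i\in W_k$, we use $|u_i|\le|x_i^{k+1}|+|x_i^*|$. This sum equals $|e_i|$ when $i\in W_{k+1}$, and $|e_i+2x_i^*|$ otherwise. Hence $|u|\le|e+2p|$, and

$$\|e\|\le q\,\|e+2p\|. \tag{5}$$

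The triangle inequality now gives the first bound. For the second, expanding the squares and using (5), we get

$$\|(1-q^2)e-2q^2p\|^2=4q^2\|p\|^2+(1-q^2)\big(\|e\|^2-q^2\|e+2p\|^2\big)\le4q^2m_k^2.$$

For $i\in W_{k+1}$ we have $p_i=0$ and, by (4), $|e_i|\ge|x_i^*|$. The left-hand side is therefore at least $(1-q^2)^2m_{k+1}^2$. $\square$

**Proposition 6.** *Let $A$ be invertible, let $q=\|A^{-1}B\|$, and let $b,x^0\in\mathbb R^n$ be arbitrary.*

*(i) If $q<\frac13$, then (3) converges linearly to $x^*$, with*

$$\|x^{k+1}-x^*\|\le\frac{2q}{1-q}\,\|x^k-x^*\|\qquad\text{for all }k\ge0.$$

*(ii) If $q<\sqrt2-1$, then $x^k=x^*$ for all sufficiently large $k$.*

*Proof.* Part (i) follows from (4) and the first bound of Lemma 5. In (ii) we have $2q<1-q^2$, so $m_k\to0$ by the second bound. As $m_k$ takes at most $2^n$ values, it is eventually zero. The first bound then gives $x^{k+1}=x^*$. $\square$

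In particular, $\|A^{-1}\|\,\|B\|<\frac14$ gives linear convergence with ratio below $\frac23$. This proves [1, Proposition 14], without its additional requirement $D(x^k)\ne0$.

## 4. NUMERICAL EXAMPLES

Both examples are in exact arithmetic. The first illustrates the counting argument.

**Problem 7.** Take

$$A=4I,\qquad B=\begin{pmatrix}1&1\\-1&1\end{pmatrix},\qquad b=\begin{pmatrix}4\\1\end{pmatrix}.$$

Here $q=\sqrt2/4$ lies between $\frac13$ and $\sqrt2-1$. Table 1 lists the permutation $\varphi$.

| diagonal of $S$ | $x_S^T$ | diagonal of $\varphi(S)$ |
|:-:|:-:|:-:|
| $(1,1)$ | $(13/10,\,-1/10)$ | $(1,-1)$ |
| $(1,-1)$ | $(19/14,\,-1/14)$ | $(1,1)$ |
| $(-1,1)$ | $(13/14,\,9/14)$ | $(-1,1)$ |
| $(-1,-1)$ | $(19/26,\,9/26)$ | $(-1,-1)$ |

Table 1. The map $\varphi$ for Problem 7.

The second row has $\varphi(S)=I$, so $x^*=(19/14,-1/14)^T$. From $x^0=(-1,-1)^T$, iteration (3) visits the fourth, first and second rows, and $x^3=x^*$.

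**Problem 8.** Take

$$A=I,\qquad B=\frac23\begin{pmatrix}0&1&1\\-1&0&1\\-1&-1&0\end{pmatrix}.$$

For $D=\operatorname{diag}(d_1,d_2,d_3)$ with $|d_i|\le1$,

$$\det(A-BD)=1+\tfrac49(d_1d_2+d_1d_3+d_2d_3)\ge\tfrac59.$$

Indeed, the bracket is affine in each $d_i$ and equals $3$ or $-1$ at the vertices of the cube. By Corollary 4, equation (1) is uniquely solvable for every $b$. On the positive orthant, however, the map $x\mapsto B|x|+b$ has linear part $B$, with eigenvalues $0$ and $\pm2\mathrm i/\sqrt3$. Since $2/\sqrt3>1$, this map is not a contraction in any norm.

## 5. CONCLUDING REMARKS

Under $\|A^{-1}B\|<1$, the unique solvability of (1) follows from one inequality and the pigeonhole principle, and the same count proves the exact solvability criterion. For the Newton method, we do not claim that $\sqrt2-1$ is optimal. No constant valid in all dimensions can exceed $\frac12$: Griewank *et al.* [7] found Newton cycles with $A=I$ and $B=aP$, where $P$ is a cyclic permutation matrix and $a>\frac12$ is arbitrarily close to $\frac12$ (see also [4, Appendix A]). Determining the best constant is left for future work.

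## REFERENCES

[1] M. Achache, *On the unique solvability and numerical study of absolute value equations*, J. Numer. Anal. Approx. Theory, **48** (2019), pp. 112–121.

[2] J.Y. Bello Cruz, O.P. Ferreira, L.F. Prudente, *On the global convergence of the inexact semi-smooth Newton method for absolute value equation*, Comput. Optim. Appl., **65** (2016), pp. 93–108.

[3] C. Chen, X. Li, R.-C. Li, *Solutions for underdetermined generalized absolute value equations*, arXiv:2405.16172, 2024.

[4] C. Chen, Y. Xia, *Linear flip complexity of the Gauss–Southwell rule for absolute value equations*, arXiv:2609.12763, 2026.

[5] C. Chen, D. Yu, D. Han, *An inexact Douglas–Rachford splitting method for solving absolute value equations*, arXiv:2103.09398, 2021.

[6] R.W. Cottle, J.S. Pang, R.E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

[7] A. Griewank, J.-U. Bernt, M. Radons, T. Streubel, *Solving piecewise linear systems in abs-normal form*, Linear Algebra Appl., **471** (2015), pp. 500–530; arXiv:1701.00753.

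[8] M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi, P.M. Pardalos, *An overview of absolute value equations: from theory to solution methods and challenges*, arXiv:2404.06319, 2024.

[9] O.L. Mangasarian, *A generalized Newton method for absolute value equations*, Optim. Lett., **3** (2009), pp. 101–108.

[10] O.L. Mangasarian, R.R. Meyer, *Absolute value equations*, Linear Algebra Appl., **419** (2006), pp. 359–367.

[11] J. Rohn, *Systems of linear interval equations*, Linear Algebra Appl., **126** (1989), pp. 39–78.

[12] A. Stickney, L. Watson, *Digraph models of Bard-type algorithms for the linear complementarity problem*, Math. Oper. Res., **3** (1978), pp. 322–333.

[13] T. Szabó, E. Welzl, *Unique sink orientations of cubes*, Proc. 42nd IEEE Symposium on Foundations of Computer Science, 2001, pp. 547–555.

[14] S.-L. Wu, S.-Q. Shen, *On the unique solution of the generalized absolute value equation*, Optim. Lett., **15** (2021), pp. 2017–2024; arXiv:2005.03287.
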